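\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Basic}{\mathbf{Basic}}
\newcommand{\Simple}{\mathbf{Simple}}
\newcommand{\Guided}{\mathbf{Guided}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\fin}{\hfill$\dashv$}

\begin{document}
\begin{frontmatter}

\title{Halting and Convergence of User-Feedback Dialogues in Weighted Abduction: beyond Finite Domains and Known Size Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
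In a user-feedback dialogue, an abductive reasoner presents hypotheses and a user comments on their properties. Motoura, Hoshino, Hosomi and Sadamasa proved that such dialogues halt and converge, assuming finite domains for hypotheses and a known size bound for hypothesis graphs. We strengthen both results, using protocols in which the reasoner may require a comment on one property per turn. For feedback that agrees with a fixed finite set of targets, we prove the following.
(i) A dialogue on hypotheses of finite \emph{width} ends with a target within $2w+\log_2k+O(\log\log k)$ turns. Here $k$ bounds the positions of the targets in a fixed list of candidates, and $w$ bounds their width, the number of negative feedbacks needed to exclude all stronger sentences of the logical fragment in use. If all satisfiable sentences of the fragment are candidates, finite width is necessary for identifying a target, and the worst-case bound is optimal among questioning strategies up to a factor $3+o(1)$.
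(ii) Existential hypotheses under an $\exists\forall$ theory have finite width over arbitrary domains. This can fail for universal hypotheses and for $\forall\exists$ theories.
(iii) For a fixed alphabet, a dialogue on hypothesis graphs ends with a target after a number of turns polynomial in the size of the targets, which need not be known.
All bounds count turns, not computation time.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\emph{Abduction} looks for a hypothesis that accounts for given observations. In \emph{weighted abduction} \cite{hobbs}, numerical weights decide which hypothesis the reasoner prefers, and a user may disagree with that preference. Motoura, Hoshino, Hosomi and Sadamasa \cite{mhhs} therefore introduced \emph{user-feedback dialogues} (UFBDs). The reasoner presents candidates, the user marks some of their properties as positive, negative or neutral, and the reasoner revises its proposal. The properties of a hypothesis are its logical consequences, and those of a hypothesis graph are the graphs that embed into it.

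The main result of \cite{mhhs} is that the protocol $\Basic$ halts and converges to the user's targets, under two assumptions. For hypotheses, every domain must be finite \cite[Theorems 4.12 and 4.18]{mhhs}. For hypothesis graphs, the protocol must be given a number exceeding the order of every target \cite[Theorems 4.24 and 4.27, with Lemma 4.25]{mhhs}. A second protocol, $\Simple$, halts under the same assumptions but is guaranteed to converge only towards a single target. Two examples show what remains to be done.

\begin{example}\label{ex:cycles}
Let the domain be $\mathbb N$ and let the target say that there is a loop at $0$. A reasoner may propose cycles through $0$ of length $2,3,4,\ldots$ and be rejected for ever \cite[Example 4.17]{mhhs}. Proposing the loop does not settle the matter either. After a positive feedback on it, infinitely many stronger hypotheses remain to be excluded.\fin
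\end{example}

\begin{example}
Let the target be a complete directed graph on $n$ atoms. A dialogue in $\Basic$ cannot end until the user has commented on every subgraph up to isomorphism. This takes $2^{n^2-O(n\log n)}$ feedbacks, however well the two parties cooperate (Proposition \ref{prop:graphlower}).\fin
\end{example}

\paragraph{Contributions of This Article}
We introduce \emph{guided} UFBD protocols. In each turn the reasoner may select one property of the presented candidates. The user must comment on it and may comment on others. A terminated dialogue ends with one of the targets, up to equivalence, which is stronger than convergence in the sense of \cite{mhhs}. Table \ref{table} compares the results.
\begin{enumerate}
\item For any class of structures and any set of candidate hypotheses, we give a protocol that halts towards every finite set of targets of finite \emph{width}. It takes at most $2w+\log_2k+O(\log\log k)$ turns if the targets have width at most $w$ and are among the first $k$ candidates (Theorem \ref{thm:main}). Neither $w$ nor $k$ is given to it. Theorem \ref{thm:lower} gives lower bounds for both main terms.
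\item We prove that existential hypotheses have finite width under any $\exists\forall$ theory, whatever the domains are (Theorem \ref{thm:width}). This covers the sentences expressed by hypothesis graphs, and it covers Example \ref{ex:cycles} with existential candidates. Neither restriction on quantifiers can be dropped (Section \ref{sec:ablation}).
\item For hypothesis graphs, we remove the size bound and reduce the number of required feedbacks from exponential to polynomial (Theorem \ref{thm:graphs}). When all hypothesis graphs are candidates, we also remove the size bound from $\Basic$ itself by constraining only the reasoner (Proposition \ref{prop:min}).
\end{enumerate}

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{p{3.5cm}p{4.2cm}p{4.5cm}}
\toprule
Candidates & $\Basic$ \cite{mhhs} & $\Guided$\\
\midrule
Hypotheses; finite domains, $\nu$ structures up to isomorphism & halts; may need $2^{\nu-1}$ feedbacks & $3\nu+O(\log\nu)$ turns\\[2pt]
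Existential hypotheses; $\exists\forall$ theory, any domains & need not halt & halts in $2w+\log_2k+O(\log\log k)$ turns\\[2pt]
Hypothesis graphs; targets of order at most $n$ & halts if $n$ is known; may need exponentially many feedbacks & $n^{O(1)}$ turns, with $n$ unknown\\
\bottomrule
\end{tabular}
\caption{Dialogues towards a finite set of targets, for a fixed alphabet. A guided turn requires at most one feedback. The lower bounds for $\Basic$ are proved in this article.}
\label{table}
\end{table}

\paragraph{Organisation}
Section \ref{sec:related} discusses earlier work. Section \ref{sec:logic} defines width and bounds it for existential hypotheses. Section \ref{sec:protocols} defines the protocols and proves the halting and convergence results.

\section{Related Work}\label{sec:related}
The logic, the dialogues and the two properties studied here are taken from \cite{mhhs}. Asking whether a target implies a sentence is a superset query in the sense of Angluin \cite{angluin}, or an entailment query in the sense of Frazier and Pitt \cite{frazier}. Width is a one-sided version of the teaching dimension of Goldman and Kearns \cite{goldman}.

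Frontiers were used to characterise and learn restricted classes of conjunctive queries by ten Cate and Dalmau \cite{tencate}, and under ontologies by Funk, Jung and Lutz \cite{funk}. We borrow this idea. Our frontiers may contain arbitrary sentences, as feedback in \cite{mhhs} may, and this allows us to treat all existential sentences, including negated atoms and inequalities. Our strategy on graphs is the familiar greedy search for a maximal element of a downward-closed family, as in the learning of monotone formulae \cite{angluin}.

With finite domains and one target, our problem on hypotheses is group testing on a set system. For $k$ sets of size $d$, Gonen, Langberg and Sprintson \cite{gonen} use $O(\log k+d\log^2d)$ tests, and Vorobyev \cite{vorobyev} uses $\log_2k+2\sqrt{d\log_2k}+O(d)$. There, $d$ corresponds to the number of models of the target, which is usually infinite in our setting. Theorem \ref{thm:main} replaces it by the width, and allows infinitely many candidates and several targets. Its proof uses Fredman's idea of performing weighted binary searches whose costs telescope \cite{fredman}, with weights in the style of unbounded search \cite{bentley}.

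The regular structures of Section \ref{sec:existential} go back to Ramsey \cite{ramsey} and are many-sorted versions of Fra\"iss\'e's almost chainable structures \cite{fraisse}. Work of Frasnay \cite{frasnay} and Pouzet \cite{pouzet} describes the finite substructures of such structures by finitely many obstructions. We need only a weaker form of definability, which we prove directly.

\section{Hypotheses and Their Width}\label{sec:logic}
In this section, we recall the logic and define the width of a sentence. We then show that existential sentences have finite width.

\subsection{Language and Semantics}
An alphabet in \cite{mhhs} has finitely many sorts, constants, first-order predicates and second-order predicates, and no function symbols. We fix one, with infinitely many variables of each sort.

Second-order terms denote signed tuples $\mathtt p(\bar e)$ or $\neg\mathtt p(\bar e)$. A second-order predicate therefore amounts to finitely many ordinary relations, one for each choice of signed predicate symbols in its argument places. A second-order quantifier amounts to a finite case distinction on the signed symbol, followed by first-order quantifiers of the same kind. Second-order equalities then reduce to first-order ones or to $\bot$. Thus the logic is many-sorted first-order logic with equality over a finite signature of constants and relation symbols. We use this presentation for sentences, and let $\rho\ge2$ bound the arities of its relation symbols.

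As in \cite{mhhs}, $\C$ is a class of structures that share their non-empty domains and the values of the constants. Implication $\models$, equivalence $\equiv$ and satisfiability of sentences are relative to $\C$. We call $Y$ \emph{strictly stronger} than $W$ if $Y\models W$ and $W\not\models Y$. A \emph{hypothesis} for a set $O$ of observations is a finite set of sentences that is satisfiable together with $O$. We identify it with its conjunction.

\subsection{Frontiers and Width}
\begin{definition}
A \emph{fragment} $\mc L$ is a set of sentences that contains $\bot$ and is closed under $\land$, $\lor$ and $\equiv$. A \emph{frontier} of $W\in\mc L$ is a set $A$ of sentences, not necessarily in $\mc L$, such that:
\begin{enumerate}
\item $W$ implies no member of $A$;
\item each $Y\in\mc L$ strictly stronger than $W$ implies some member of $A$.
\end{enumerate}
The \emph{width} $w(W)$ is the least size of a finite frontier of $W$, or $\infty$ if there is none.\fin
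\end{definition}

\begin{lemma}\label{lem:sum}
For $W_1,W_2\in\mc L$, we have $w(W_1\lor W_2)\le w(W_1)+w(W_2)$.
\end{lemma}
\begin{proof}
Let $A_i$ be a frontier of $W_i$, and consider the sentences $W_i\to\Phi$ with $i=1,2$ and $\Phi\in A_i$. None follows from $W_1\lor W_2$, because $W_i\land\neg\Phi$ is satisfiable. If $Y\in\mc L$ is strictly stronger than $W_1\lor W_2$, then $W_i\not\models Y$ for some $i$. Hence $Y\land W_i$ is strictly stronger than $W_i$ and implies some $\Phi\in A_i$. This gives $Y\models W_i\to\Phi$.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $Y_1,\ldots,Y_t\in\mc L$ be strictly stronger than $H\in\mc L$, and suppose that $Y_i\lor Y_j\equiv H$ whenever $i\ne j$. Then $w(H)\ge t$.
\end{lemma}
\begin{proof}
Each $Y_i$ implies a member of any frontier of $H$. If two of them implied the same member, so would their disjunction $H$.
\end{proof}

\subsection{Width of Existential Hypotheses}\label{sec:existential}
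A sentence is \emph{existential} if it has the form $\exists\bar x\,\varphi$ with $\varphi$ quantifier-free. Up to equivalence, these sentences form a fragment.

\begin{definition}
The class $\C$ is \emph{$\exists\forall$-definable} if there are a finite tuple $\bar z$ of variables and a possibly infinite set $T(\bar z)$ of universal formulae such that $\C$ consists of all structures, with the given domains and constants, in which some tuple satisfies $T(\bar z)$.\fin
\end{definition}
\noindent Every universal theory defines such a class. In particular, the classes in \cite[Examples 3.8 and 4.17]{mhhs} are $\exists\forall$-definable.

\begin{lemma}\label{lem:ramsey}
Let $\C$ be $\exists\forall$-definable and $W$ be an existential sentence with $q$ variables. There is a set $\Theta$ of $2^{O((q+1)^\rho)}$ sentences such that, for every model $N\in\C$ of $W$, some $\theta\in\Theta$ satisfies:
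\begin{enumerate}
\item $W\land\theta$ is satisfiable in $\C$;
\item every existential sentence true in some model of $\theta$ is true in $N$.
\end{enumerate}
The implied constant depends only on the alphabet and $\C$.
\end{lemma}
\begin{proof}
Given $N$, let $K$ consist of the values of the constants, all elements of the finite sorts, and witnesses in $N$ for $W$ and for $T(\bar z)$. Then $|K|\le q+O(1)$.

Consider a structure containing $K$, with no further elements in the finite sorts, and with a linear order on the elements outside $K$ of each other sort. The \emph{pattern} of a tuple records the sorts of its entries, the positions and values of its entries in $K$, and the relation $<$, $=$ or $>$ between any two entries of the same sort outside $K$. A \emph{template} assigns a truth value to each pair of a relation symbol and a pattern of matching sorts. The structure \emph{follows} a template if its relations have the assigned truth values. Between two structures following the same template, any sort-preserving map that fixes $K$ and sends the remaining elements of each sort increasingly to elements outside $K$ is an embedding.

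\emph{Step 1: finding a template.} For each infinite sort $\sigma$, choose distinct elements $a_{\sigma,0},a_{\sigma,1},\ldots$ outside $K$. Colour each set $\{i_1<\cdots<i_\rho\}\subseteq\mathbb N$ by the atomic formulae, with parameters in $K$, that the family $(a_{\sigma,i_j})_{\sigma,j}$ satisfies in $N$. There are finitely many colours. By Ramsey's theorem \cite{ramsey}, there is an infinite set $J$ all of whose $\rho$-element subsets have the same colour. A smaller subset of $J$ can be padded with larger indices. So the truth of a relation on elements of $K$ and elements $a_{\sigma,i}$ with $i\in J$ depends only on the entries in $K$, the sorts and the relative order of the indices.

Fix an ordering of the infinite sorts. For any $\ell$, assign to them successive disjoint blocks of $\ell$ indices from $J$. Keep $K$ and those $a_{\sigma,i}$ for which $i$ is in the block of $\sigma$, ordered by index. In this substructure, the pattern of a tuple determines the relative order of its indices. Hence it follows a template $t$ that can be chosen independently of $\ell$. Consequently:
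\begin{quote}
$(*)$ Every finite structure following $t$ embeds into $N$ by a map fixing $K$.
\end{quote}

\emph{Step 2: building a model.} In each infinite domain of $\C$, order the elements outside $K$ linearly so that there are $\rho$ first and $\rho$ last elements. Let $M$ be the structure on the domains of $\C$ that follows $t$. By $(*)$, every universal formula with parameters in $K$ that holds in $N$ holds in $M$. Thus $M\in\C$. Since $M$ and $N$ agree on $K$, the sentence $W$ holds in $M$.

\emph{Step 3: defining the orders that matter.} Let $Z$ consist of $K$ and the $\rho$ first and $\rho$ last elements of each infinite sort. Call the other elements \emph{middle} elements. For middle elements $x<y$ of sort $\sigma$, let $\delta_\sigma(x,y)$ be the conjunction of all literals in $x,y$ with parameters in $Z$ that hold in $M$. This formula does not depend on the choice of $x<y$, and neither does the truth value of $\delta_\sigma(y,x)$. Call $\sigma$ \emph{ordered} if $\delta_\sigma(y,x)$ is false. In that case $\delta_\sigma$ defines $<$ on the middle elements.

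We claim that $t$ ignores the order on every infinite sort $\sigma$ that is not ordered. Two linear orders on a finite set are connected by exchanges of adjacent elements. So it suffices to take a pattern and exchange two adjacent distinct values of sort $\sigma$ outside $K$. Realise the pattern in $M$ with these two values as middle elements $x<y$. Put the smaller values of sort $\sigma$ among its first $\rho$ elements and the larger ones among its last $\rho$ elements. Put the values outside $K$ of every other sort among the first $\rho$ elements of that sort. A relation applied to this tuple is then an atomic formula $\alpha(x,y)$ with parameters in $Z$. Both $\delta_\sigma(x,y)$ and $\delta_\sigma(y,x)$ hold, so $\alpha(x,y)$ and $\alpha(y,x)$ have the same truth value. The latter realises the exchanged pattern, which proves the claim.

\emph{Step 4: the sentence.} Let $\theta$ assert that there are distinct elements, one of the appropriate sort for each member of $Z$, such that:
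\begin{itemize}
\item the constants denote the same members of $Z$ as in $M$, and the finite sorts have no further elements;
\item on each ordered sort $\sigma$, the formula $\delta_\sigma$ is a strict linear order on the elements outside $Z$;
\item all relations have the truth values assigned by $t$. Here an ordered sort is arranged as its $\rho$ first elements, the elements outside $Z$ in the order $\delta_\sigma$, and its $\rho$ last elements. On the other sorts only equality is used.
\end{itemize}
By Step 3, this is a well-defined first-order sentence, and it holds in $M$. With Step 2, this proves Condition 1.

Any model of $\theta$ follows $t$ once we identify $K$ with the corresponding witnesses and order the remaining sorts arbitrarily. If an existential sentence holds in that model, it holds in a finite substructure containing $K$, and hence in $N$ by $(*)$. This proves Condition 2.

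Finally, $\theta$ depends only on $t$, the sorts of the members of $K$ and the assignment of constants to them, up to renaming $K$. There are $O((|K|+1)^\rho)$ patterns of length at most $\rho$. Hence only $2^{O((q+1)^\rho)}$ sentences arise as $N$ varies.
\end{proof}

\begin{theorem}\label{thm:width}
Let $\C$ be $\exists\forall$-definable, with arbitrary domains. In the existential fragment, an existential sentence $W$ with $q$ variables has width at most $2^{O((q+1)^\rho)}$.
\end{theorem}
\begin{proof}
Take $\Theta$ from Lemma \ref{lem:ramsey}, and let $A$ consist of the sentences $\neg\theta$ such that $\theta\in\Theta$ and $W\land\theta$ is satisfiable. Then $W$ implies no member of $A$. Let $Y$ be existential and strictly stronger than $W$. Choose a model $N\in\C$ of $W\land\neg Y$ and the corresponding $\theta$. Condition 1 gives $\neg\theta\in A$, and Condition 2 gives $Y\models\neg\theta$.
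\end{proof}

The width is much smaller for conjunctions of atoms under Horn rules. A \emph{Horn rule} is a sentence $\forall\bar x(\alpha_1\land\cdots\land\alpha_m\to\beta)$, where the $\alpha_i$ are relational atoms and $\beta$ is a relational atom or $\bot$. Equalities do not count as relational atoms. The \emph{positive existential fragment} is generated from atomic formulae, $\top$ and $\bot$ by $\land$, $\lor$ and $\exists$.

\begin{proposition}\label{prop:horn}
Let $\C$ be defined by Horn rules. Let $W=\exists\bar x\,\varphi$ be satisfiable, where $\varphi$ is a conjunction of relational atoms and the variables $\bar x$ have infinite sorts. Then $w(W)=1$ in the positive existential fragment.
\end{proposition}
\begin{proof}
Choose for $\bar x$ distinct elements $\bar a$ that are not values of constants. Let $N$ be the least structure on the given domains that satisfies $\varphi(\bar a)$ and the rules with atomic heads. If $N'\in\C$ satisfies $\varphi(\bar b)$, the map sending $\bar a$ to $\bar b$ and fixing everything else is a homomorphism from $N$ to $N'$, by induction on rule applications. Such an $N'$ exists, so $N$ violates no rule with head $\bot$, and $N\in\C$.

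Homomorphisms preserve positive existential sentences. Hence any such sentence true in $N$ follows from $W$, and every member of the fragment strictly stronger than $W$ is false in $N$. The sentence $\theta$ given by Lemma \ref{lem:ramsey} for $N$ therefore yields the frontier $\{\neg\theta\}$. The empty set is not a frontier, since $\bot$ is strictly stronger than $W$.
\end{proof}

\section{User-Feedback Dialogue Protocols}\label{sec:protocols}
We first define guided protocols for an arbitrary property assignment. We then instantiate them on hypotheses and on hypothesis graphs, and finally examine the assumptions of Theorem \ref{thm:width}.

\subsection{Generic Results on Guided UFBD Protocols}
We recall the framework of \cite[Section 4]{mhhs}. Let $\Prop:\mc X\to\wp(P)$ assign properties to a non-empty set of candidates. Candidates with the same properties are \emph{equivalent}. A \emph{feedback} (FB) is a pair $(p,f)$ with $p\in P$ and $f\in\{pos,neg,neutral\}$. A candidate \emph{satisfies} it unless $f=pos$ and the candidate lacks $p$, or $f=neg$ and the candidate has $p$.

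A \emph{UFBD} is a finite or infinite sequence $\mc X_1,\mc F_1,\mc X_2,\mc F_2,\ldots$ of sets of candidates and sets of FBs. A \emph{survivor at $i$} is a candidate satisfying $\mc F_1\cup\cdots\cup\mc F_{i-1}$. The set $\mc X_i$ must consist of survivors, and must be non-empty if one exists. A property \emph{appears} in $\mc X_i$ if some member of $\mc X_i$ has it. Each pair $\mc X_i,\mc F_i$ is a \emph{turn}. A \emph{protocol} is a prefix-closed set of UFBDs.

Let $\mc T\subseteq\mc X$ be a non-empty set of \emph{targets}. A dialogue is \emph{towards $\mc T$} if each of its FBs is positive when all targets have the property, negative when none does, and neutral otherwise. A finite dialogue towards $\mc T$ is \emph{terminated} if the protocol contains no proper extension of it towards $\mc T$. A protocol \emph{halts towards $\mc T$} if it contains no infinite dialogue towards $\mc T$. It has the \emph{convergence property} if, for every $\mc T$, each terminated dialogue ends with a non-empty set of candidates $X$ satisfying
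\[
\bigcap_{X'\in\mc T}\Prop(X')\subseteq\Prop(X)\subseteq\bigcup_{X'\in\mc T}\Prop(X').
\]

Call a property \emph{open at $i$} if some survivor at $i$ has it and it has received no FB before $i$. In $\Basic$, an open property must appear in $\mc X_i$ if there is one, and otherwise $\mc X_i$ is the last set. Each $\mc F_i$ is a non-empty set of FBs on open properties appearing in $\mc X_i$. This protocol has the convergence property \cite[Theorem 4.12]{mhhs}, at the following cost.

\begin{lemma}\label{lem:basic}
A terminated dialogue of $\Basic$ towards $\mc T$ contains an FB on every property of every target.
\end{lemma}
\begin{proof}
By convergence, the dialogue ends with some $\mc X_i$. All targets are survivors. If a property of a target had received no FB, it would be open. Some open property would then appear in $\mc X_i$, and an FB on it would extend the dialogue.
\end{proof}

\begin{definition}[Strategies]
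A target set \emph{answers yes} to $p$ if some target has $p$, and answers no otherwise. A \emph{strategy} $s$ is a deterministic rule that, given the answers so far, either asks about a property or stops with a candidate. It is defined exactly on the answer sequences that arise from target sets. It is \emph{sound} if, whenever it stops against $\mc T$, its output is equivalent to a member of $\mc T$. We write $\len_s(\mc T)$ for the number of questions it asks against $\mc T$, possibly $\infty$.\fin
\end{definition}

\begin{definition}[Guided Protocols]
The protocol $\Guided(s)$ consists of the UFBDs such that, for each index $i$, the strategy $s$ is defined on the answers recorded before $i$ and the following hold.
\begin{enumerate}
\item If $s$ stops with $X$, then $\mc X_i=\{X\}$ and this is the last set.
\item If $s$ asks about $p$, then $\mc X_i$ is finite, and $p$ appears in it if $p$ is open at $i$. The set $\mc F_i$, if present, is a finite set of FBs on open properties appearing in $\mc X_i$, and includes an FB on $p$ if $p$ is open at $i$.
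\end{enumerate}
In the second case, the recorded answer is yes if $\mc F_1\cup\cdots\cup\mc F_i$ contains a positive or neutral FB on $p$, and no otherwise.\fin
\end{definition}
\noindent As in \cite{mhhs}, the user comments only on properties of presented candidates, and is never asked whether a candidate is complete.

\begin{proposition}\label{prop:guided}
Let $s$ be sound. Every dialogue of $\Guided(s)$ towards $\mc T$ has at most $\len_s(\mc T)$ turns. Every terminated one ends with a single candidate equivalent to a target. In particular, $\Guided(s)$ has the convergence property.
\end{proposition}
\begin{proof}
The targets are survivors throughout. If the question $p$ of turn $i$ has received an FB by the end of that turn, the recorded answer is that of $\mc T$. If it has not, then $p$ was not open, so no survivor has $p$, and the recorded no is again the answer of $\mc T$. The dialogue thus follows the run of $s$ against $\mc T$, which bounds its length.

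If $s$ asks about $p$, the reasoner can present a survivor, chosen to have $p$ when $p$ is open. After any permitted $\mc X_i$, the user can give the FB on $p$ determined by $\mc T$ if $p$ is open, and no FB otherwise. If $s$ stops, its output is equivalent to a target, so it is a survivor and can be presented. A dialogue can therefore be extended until this last event occurs.
\end{proof}
\noindent If $\len_s(\mc T)$ is bounded over all $\mc T$, then $s$ is defined only on answer sequences of bounded length. In that case $\Guided(s)$ contains no infinite dialogue at all.

\subsection{Guided UFBD Protocols on Hypotheses}
Let $\C$ and $O$ be arbitrary, and let the candidates be any non-empty set of hypotheses contained in a fragment $\mc L$. As in \cite{mhhs}, the properties of $H$ are all sentences implied by $H$, up to equivalence. There are countably many candidates up to equivalence. Fix a list $H_1,H_2,\ldots$ of them without repetition, for example by decreasing plausibility, and call $k$ the \emph{rank} of $H_k$. Put
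\[
B(H_k)=2w(H_k)+\log_2k+4\log_2\log_2(2k)+5 .
\]

We use the theorem of Gilbert and Moore \cite{gilbert} in the following form. Given positive probabilities $p_1,\ldots,p_m$, an unknown $u\in\{1,\ldots,m\}$ can be found by at most $\log_2(1/p_u)+2$ questions of the form ``is $u\ge j$?''.

\begin{lemma}\label{lem:single}
There is a procedure that asks which sentences an unknown candidate $H$ implies and has the following properties. If it stops, it outputs a candidate equivalent to $H$. If $w(H)<\infty$, it stops after at most $B(H)$ questions.
\end{lemma}
\begin{proof}
For $2^{j-1}\le k<2^j$, give $H_k$ the weight $\pi(H_k)=2^{1-j}/(j(j+1))$. The weights sum to at most $1$, and
\begin{equation}\label{eq:weight}
\log_2(1/\pi(H_k))\le\log_2k+2\log_2\log_2(2k)+1 .
\end{equation}
The procedure keeps a set $\mc A$ of \emph{active} candidates, a finite set $D$ of sentences and a counter $b$. Initially the whole list is active, $D=\emptyset$ and $b=0$. The candidate $H$ will always be active, and no active candidate will imply a member of $D$. The procedure repeats the following round.

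\emph{Building a chain.} Let $\mc V_0$ be the set of active candidates of finite width and rank at most $2^{2^b}$. Given $\mc V_i$, put $W_i=\bigvee\mc V_i$. If every member of $\mc L$ strictly stronger than $W_i$ implies a member of $D$, end the chain with $m=i$. This happens in particular if $\mc V_i=\emptyset$.

Otherwise $W_i$ implies no member of $D$, and it has a finite frontier by Lemma \ref{lem:sum}. Choose an inclusion-minimal finite set $A_i$ such that $D\cup A_i$ is a frontier of $W_i$. It is non-empty and disjoint from $D$. Pick $\Phi_i\in A_i$. By minimality:
\begin{quote}
$(\dagger)$ Some $Y_i\in\mc L$ strictly stronger than $W_i$ implies $\Phi_i$ and no other member of $D\cup A_i$.
\end{quote}
Let $\mc V_{i+1}$ consist of the members of $\mc V_i$ that imply $\Phi_i$. It is a proper subset of $\mc V_i$, since $W_i\not\models\Phi_i$. We thus obtain a finite chain
\[
W_0,\quad W_0\land\Phi_0,\quad W_1,\quad W_1\land\Phi_1,\quad\ldots,\quad W_m
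\]
in which each sentence implies its predecessors.

\emph{Searching the chain.} Every candidate implies an initial segment of the chain. Group the active candidates by the length of this segment, and give each non-empty group its relative weight. A question about a sentence of the chain compares this length with a threshold. By the Gilbert--Moore theorem, we find the group $\mc A'$ of $H$ with at most
\begin{equation}\label{eq:round}
\log_2\bigl(\pi(\mc A)/\pi(\mc A')\bigr)+2
\end{equation}
questions. If there is only one group, we ask about $\top$, so that every round contains a question. Replace $\mc A$ by $\mc A'$. There are three outcomes.
\begin{itemize}
\item[(a)] $H\models W_m$. As $H$ implies no member of $D$, it is not strictly stronger than $W_m$. Stop with the candidate equivalent to $W_m$, which is $H$.
\item[(b)] The last sentence of the chain implied by $H$ is $W_i$, with $i<m$. Then all active candidates imply $W_i$ and none implies $\Phi_i$. Add $\Phi_i$ to $D$.
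\item[(c)] $H\not\models W_0$, or the last sentence implied by $H$ is some $W_i\land\Phi_i$. Increase $b$ by $1$.
\end{itemize}
This preserves the invariants and proves the first assertion. Now let $H=H_k$ have finite width.

\emph{Counting outcomes (c).} A member of $\mc V_0$ implies $W_0$. If it implies $W_i\land\Phi_i$, then it implies $\Phi_0,\ldots,\Phi_i$, so it lies in $\mc V_{i+1}$ and implies $W_{i+1}$. Hence (c) occurs only when $H\notin\mc V_0$, that is, when $2^{2^b}<k$. It occurs at most $1+\log_2\log_2(2k)$ times.

\emph{Counting outcomes (b).} For the $u$-th occurrence of (b), write $W^u$, $\Phi^u$ and $Y^u$ for the relevant $W_i$, $\Phi_i$ and $Y_i$, and write $F^u$ for the frontier $D\cup A_i$. Let $u<v$. Since $W^v$ is a disjunction of candidates that are active after the $u$-th occurrence, we have $Y^v\models W^v\models W^u$. Thus $Y^u\lor Y^v\models W^u$.

By $(\dagger)$, the only member of $F^u$ implied by $Y^u$ is $\Phi^u$. Also by $(\dagger)$, $Y^v$ does not imply $\Phi^u$, because $\Phi^u$ is already in $D$ when $Y^v$ is chosen. So $Y^u\lor Y^v$ implies no member of the frontier $F^u$, and therefore $Y^u\lor Y^v\equiv W^u$. Since $H\models W^u$, we obtain
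\[
(H\land Y^u)\lor(H\land Y^v)\equiv H .
\]
Each $H\land Y^u$ is strictly stronger than $H$, as it implies $\Phi^u$ and $H$ does not. By Lemma \ref{lem:pack}, outcome (b) occurs at most $w(H)$ times.

The procedure therefore stops within $w(H)+\log_2\log_2(2k)+2$ rounds. The logarithms in \eqref{eq:round} telescope to at most $\log_2(1/\pi(H))$. Adding $2$ per round and using \eqref{eq:weight} gives $B(H)$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a sound strategy $s$ such that
\[
\len_s(\mc T)\le\sup_{H\in\mc T}B(H)
\]
for every non-empty set $\mc T$ of candidates. Hence $\Guided(s)$ has the convergence property and halts towards every finite set of targets of finite width. Its terminated dialogues end with a hypothesis equivalent to a target.
\end{theorem}
\begin{proof}
Run the procedure of Lemma \ref{lem:single} while keeping a sentence $\Gamma$, initially $\top$. When the procedure asks about $\Phi$, let $s$ ask about $\Gamma\land\Phi$ and pass on the answer. If the answer is yes, replace $\Gamma$ by $\Gamma\land\Phi$.

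Let $\mc T_\Gamma=\{H\in\mc T\mid H\models\Gamma\}$. We claim that $\mc T_\Gamma$ is non-empty and that each of its members, taken alone, would have given the procedure all the answers received so far. Indeed, a yes replaces $\mc T_\Gamma$ by its non-empty subset of members implying $\Phi$. A no leaves $\mc T_\Gamma$ unchanged and shows that none of its members implies $\Phi$.

Every finite initial part of the run is thus a run of the procedure against a single member of $\mc T$. Soundness and the bound follow from Lemma \ref{lem:single}, and the rest from Proposition \ref{prop:guided}.
\end{proof}

\begin{corollary}\label{cor:main}
In each case below, there is a guided protocol whose terminated dialogues end with a target, up to equivalence, and which has the stated property.
\begin{enumerate}
\item If $\C$ is $\exists\forall$-definable and the candidates are existential, it halts towards every finite set of targets, whatever the domains are.
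\item If $\C$ and the candidates are as in Proposition \ref{prop:horn}, a dialogue towards targets of rank at most $k$ has at most $\log_2k+4\log_2\log_2(2k)+7$ turns.
\item If the domains are finite and $\C$ has $\nu$ structures up to isomorphism, then for arbitrary candidates every dialogue has at most $3\nu+4\log_2(\nu+1)+5$ turns.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first two statements, combine Theorem \ref{thm:main} with Theorem \ref{thm:width} and Proposition \ref{prop:horn}, respectively. For the third, let $\mc L$ contain all sentences. Each finite structure is described up to isomorphism by a sentence, and the negated descriptions of the models of $H$ form a frontier of $H$. Thus $w(H)\le\nu$. All ranks are at most $2^\nu$.
\end{proof}
\noindent The third statement is the setting of \cite[Theorem 4.18]{mhhs}. There, a target with $m$ models up to isomorphism has $2^{\nu-m}$ properties, and $\Basic$ needs an FB on each of them by Lemma \ref{lem:basic}.

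We next see that the two main terms of $B(H)$ are needed. A set of positive and negative FBs \emph{identifies} $H$ if the candidates satisfying it are exactly those equivalent to $H$.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item If there are at least $k$ inequivalent candidates, every sound strategy asks at least $\log_2k$ questions against one of $\{H_1\},\ldots,\{H_k\}$.
\item Suppose that the candidates are all satisfiable members of $\mc L$ and are not all equivalent. Then every set of FBs that identifies $H$ has at least $w(H)$ members. In particular, $\len_s(\{H\})\ge w(H)$ for every sound strategy $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
If the $k$ runs all stop, they have different outputs. They thus reach $k$ different leaves of a binary tree, which proves the first statement.

For the second, the set of FBs is non-empty because there are inequivalent candidates. If no candidate is strictly stronger than $H$, then $\{\bot\}$ is a frontier and we are done. Otherwise, every strictly stronger candidate satisfies all the positive FBs, and so implies a negatively marked sentence. Such a sentence therefore exists, and $\bot$ implies it too. Hence the negatively marked sentences form a frontier of $H$. Finally, if $s$ stops against $\{H\}$, the answers identify $H$: any candidate giving the same answers leads to the same output.
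\end{proof}
\noindent Under the assumptions of the second statement, a target can be identified by finitely many FBs \emph{if and only if} its width is finite, and the single protocol of Theorem \ref{thm:main} identifies all such targets. Its worst-case length on the first $k$ candidates is within a factor $3+o(1)$ of that of any sound strategy, as $k\to\infty$. By the first statement, Corollary \ref{cor:main}(2) is optimal up to a factor $1+o(1)$.

\subsection{Guided UFBD Protocols on Hypothesis Graphs}
A \emph{formula graph} $G=(V,(E_{\mathtt R})_{\mathtt R})$ consists of a finite set $V$ of first-order literals and, for each second-order predicate $\mathtt R$, a set $E_{\mathtt R}\subseteq V^{\operatorname{ar}(\mathtt R)}$ of edges. Its \emph{order} is $|V|$. It is a \emph{hypothesis graph} if the existential closure of the conjunction of its vertices and edges is a hypothesis. An \emph{embedding} is given by an injective, sort-preserving renaming of variables that carries vertices to vertices and edges to edges. The properties of $G$ are the isomorphism classes of formula graphs that embed into $G$. Two graphs have the same properties exactly when they are isomorphic \cite[Section 4.2.3]{mhhs}.

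Let $a$ be the maximum of $2$ and the arities of the first-order predicates, and put $e(n)=\sum_{\mathtt R}n^{\operatorname{ar}(\mathtt R)}$. A graph of order $n$ has at most $an$ variables.

\begin{theorem}\label{thm:graphs}
For any set of candidate hypothesis graphs, there is a sound strategy $s$ such that
\[
\len_s(\mc T)\le e(n)+O((v+1)^a)
\]
whenever all targets have order at most $n$ and at most $v$ variables. The strategy does not depend on $n$ or $v$, and the implied constant depends only on the alphabet. Hence $\Guided(s)$ halts towards every target set of bounded order, and its terminated dialogues end with a graph isomorphic to a target.
\end{theorem}
\begin{proof}
The strategy grows a graph $G$, initially empty. It keeps a set $U$ consisting of the variables of $G$ and exactly $a$ spare variables of each sort.

First, while some literal $l$ over $U$ and the constants has not been tried, it asks about $G$ with the additional vertex $l$. On a yes, it adds $l$ to $G$ and enlarges $U$ to restore the spare variables. Next, it tries each possible edge on the resulting vertices once, and adds it on a yes. Finally, it outputs a candidate isomorphic to $G$.

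At all times $G$ embeds into some target. Under the stated bounds, therefore, $G$ has at most $n$ vertices and $|U|\le v+O(1)$. The first phase asks $O((v+1)^a)$ questions and the second at most $e(n)$.

For soundness, suppose that both phases end, and fix an embedding of the final $G$ into a target $G_t$. Suppose that a vertex $l'$ of $G_t$ is outside its image. Pull back those variables of $l'$ that are images of variables of $G$, and replace the others by distinct spare variables. This gives a literal $l$ over $U$ that is not a vertex of $G$, such that $G$ with the additional vertex $l$ embeds into $G_t$. When $l$ was tried, the current graph was a subgraph of $G$. So the answer was yes and $l$ was added, a contradiction. In the same way, the preimage of every edge of $G_t$ was added when it was tried. Hence $G$ is isomorphic to $G_t$, so the output exists and $s$ is sound. Proposition \ref{prop:guided} gives the rest.
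\end{proof}

\begin{proposition}\label{prop:graphlower}
Let $O=\emptyset$, let $\C$ contain all structures with the given domains and constants, and let all hypothesis graphs be candidates. Suppose that some first-order predicate has positive arity. Then, for every $n$:
\begin{enumerate}
\item every sound strategy asks at least $e(n)-\log_2n!$ questions against some single target of order $n$;
\item there is a target of order $n$ towards which every terminated dialogue of $\Basic$ contains at least $2^{e(n)}/n!$ FBs.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $n$ distinct atoms of that predicate. All $2^{e(n)}$ graphs on these vertices are hypothesis graphs, since their sentences hold when every relation is full. At least $2^{e(n)}/n!$ of them are pairwise non-isomorphic. The first statement follows by counting leaves, as in Theorem \ref{thm:lower}. All these graphs embed into the one with every edge, so the second follows from Lemma \ref{lem:basic}.
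\end{proof}
\noindent Let $r$ be the largest arity of a second-order predicate. In this setting, the bound $e(n)+O(n^a)$ of Theorem \ref{thm:graphs} is optimal up to a constant factor if $r\ge a$, and up to a factor $1+o(1)$ if $r>a$.

If only halting is wanted, the user can be left as free as in $\Basic$. Let $\Basic^{\min}$ consist of the dialogues of $\Basic$ with the following property: whenever some survivor has an open property, $\mc X_i$ consists of such survivors of least order.

\begin{proposition}\label{prop:min}
Let $O$ and $\C$ be arbitrary and let all hypothesis graphs be candidates. Then $\Basic^{\min}$ has the convergence property and halts towards every target set of bounded order.
\end{proposition}
\begin{proof}
A choice of least order is always available. So a terminated dialogue of $\Basic^{\min}$ is terminated in $\Basic$, and convergence follows from \cite[Theorem 4.12]{mhhs}.

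Let the targets have order at most $n$. Up to renaming variables, there are finitely many formula graphs of each order, so the targets have finitely many properties in total. Let $\beta$ be $n+1$ plus the sum of the orders of these properties.

Suppose that a graph $G$ of order greater than $\beta$ is presented in some turn. Choose $\beta$ of its vertices that include a copy of each positively marked graph, and let $G'$ be the induced subgraph. The sentence of $G'$ follows from that of $G$, so $G'$ is a candidate. It is also a survivor. Its isomorphism class has received no FB: such an FB would be negative because $\beta>n$, and $G$ would violate it. Thus $G'$ has an open property, contradicting the minimality of $G$.

All FBs therefore concern graphs of order at most $\beta$. There are finitely many up to isomorphism, and each turn uses a new one.
\end{proof}

\subsection{Ablation Studies: the Quantifier Restrictions}\label{sec:ablation}
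Corollary \ref{cor:main}(1) restricts both the hypotheses and the theory. We show that neither restriction can be dropped. Take $O=\emptyset$, one sort with domain $\mathbb N$, a constant $\mathtt 0$ and a binary predicate $\mathtt e$. Let $\Psi$ be the universal sentence saying that $\mathtt e$ is the graph of a partial function $f$ without fixed points. For distinct primes $m$ and $m'$, no model of $\Psi$ satisfies both $f^m(\mathtt 0)=\mathtt 0$ and $f^{m'}(\mathtt 0)=\mathtt 0$, since the period of $\mathtt 0$ would be $1$.

\begin{example}[Universal Hypotheses]
Let $\C$ contain all structures and let $\mc L$ be the universal fragment. For a prime $m$, let $Y_m$ be the conjunction of $\Psi$ and the universal sentence saying that no $\mathtt e$-walk of length $m$ leads from $\mathtt 0$ to $\mathtt 0$. A disjoint union of directed $m$-cycles shows that $Y_m$ is strictly stronger than $\Psi$. Also $Y_m\lor Y_{m'}\equiv\Psi$ for $m\ne m'$. By Lemma \ref{lem:pack}, $w(\Psi)=\infty$.\fin
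\end{example}

\begin{example}[A $\forall\exists$ Theory]
Let $\C$ be defined by $\Psi\land\forall x\exists y\,\mathtt e(x,y)$ and let $\mc L$ be the existential fragment. For a prime $m$, let $Y_m$ say that some $\mathtt e$-walk of length $m$ leads from $\mathtt 0$ to a different element. The same structure shows that $Y_m$ is strictly stronger than $\top$, and $Y_m\lor Y_{m'}\equiv\top$ for $m\ne m'$. By Lemma \ref{lem:pack}, $w(\top)=\infty$.\fin
\end{example}

\noindent In both examples, Theorem \ref{thm:lower} shows that no finite set of FBs identifies the target, $\Psi$ or $\top$ respectively, among the satisfiable members of $\mc L$. This holds whichever protocol produces the FBs.

\section{Conclusion and Future Work}
\paragraph{Conclusion}
When the user follows a fixed finite set of targets, guided dialogues reach one of them without the two assumptions of \cite{mhhs}. Finite domains are unnecessary for existential hypotheses under $\exists\forall$ theories, and a known size bound is unnecessary for hypothesis graphs. The number of turns is governed by width and rank in the first case, and is polynomial in the order of the targets in the second.

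\paragraph{Future Work}
Two questions are left open.
\begin{enumerate}
\item Theorem \ref{thm:main} bounds the number of questions. The questions may be long, and we make no claim about computing them. It would be useful to know how many more turns are needed when questions must be short and efficiently computable.
\item The lower bound of Proposition \ref{prop:graphlower} relies on dense graphs. We do not know whether a number of turns nearly linear in the number of vertices and edges suffices for sparse targets.
\end{enumerate}

\end{document}
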